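# The Optimal Privacy Loss of Santha-Vazirani Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\gamma$-Santha-Vazirani (SV) source emits bits that may each be biased by $\gamma<1$, as a function of the earlier bits. Such a source supports no secure encryption, yet Dodis, López-Alt, Mironov and Vadhan (CRYPTO'12) showed that it supports differentially private counting. Their separation changes two things at once: the task, and the way leakage is measured.

We ask what happens when only the measure changes. How well can SV coins encrypt, if leakage is measured by the parameters $(\varepsilon,\delta)$ of differential privacy? We show that the optimal tradeoff for long messages is
$$\delta=\Theta\big(\gamma\,e^{-\varepsilon/\kappa}\big),\qquad\text{where}\quad \kappa=\log\tfrac{1+\gamma}{1-\gamma}\Big/\log\tfrac{2}{1+\gamma}.$$
The classical impossibility results are the point $\varepsilon=0$ of this curve. The upper bound comes from a deterministic polynomial-time extractor of optimal rate, which can be placed in front of *any* private scheme. The lower bound applies as soon as messages are $O(1)$ bits longer than those the plain one-time pad protects with $\delta=0$.

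The same curve governs additive-noise mechanisms for many queries. It also governs a single counting query if the bias may depend on the database, so in that setting the separation disappears. As a by-product, we obtain condensers for SV sources with the optimal entropy gap.

## 1 Introduction

In a $\gamma$-Santha-Vazirani source [SV86], every bit equals 0 with probability between $\frac{1-\gamma}2$ and $\frac{1+\gamma}2$, whatever the earlier bits were. No deterministic procedure can turn such a source into a bit of bias below $\gamma$, and this defect carries over to privacy. McInnes and Pinkas [MP90] ruled out unconditionally secure encryption with SV keys. Dodis et al. [DOPS04] extended this to computational security and to other primitives, by exhibiting a distinguisher with advantage $\Omega(\gamma)$. Bosley and Dodis [BD07] showed that any source able to encrypt long messages is extractable.

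Dodis, López-Alt, Mironov and Vadhan [DLMV12] then found an exception. With SV coins, a counting query can be answered with $\varepsilon$-differential privacy [DMNS06] for every $\varepsilon>0$. Neither additive noise nor a generic preprocessing of the coins achieves this. Their mechanism relies on *consistent sampling*: most random tapes give the same answer on neighboring databases. Dodis and Yao [DY15] later showed that the exception does not extend to several less structured sources.

**Two Tasks and Two Yardsticks.** The negative results judge encryption by the *difference* between two probabilities. The positive result judges counting by their *ratio*. The standard way to combine the two is $(\varepsilon,\delta)$-privacy [DKM+06]: an event of probability $P$ under one secret must have probability at most $e^\varepsilon P+\delta$ under the other. For encryption, a modest $\varepsilon$ and a tiny $\delta$ would be a meaningful guarantee. The ciphertext would almost never change the odds between two messages by much, however long the messages are.

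Consistent sampling cannot provide this, because a key must send different messages to different ciphertexts. On the other hand, an advantage of $\Omega(\gamma)$ does not exclude it.

> **Main Question:** For a given $\varepsilon$, how small can $\delta$ be for encryption, and for other traditional privacy tasks, when the coins come from an SV source?

**Need for a Two-Sided Guarantee.** The closest positive results are the deterministic condensers of Doron et al. [DMOZ23] and of Goodman, Li and Zuckerman [GLZ24]. The latter bring an SV source within distance $\delta$ of a string that lacks only $O(\log(1/\delta))$ bits of min-entropy. This bounds probabilities from above, as do multiplicative extractors for samplable sources [Sha25]. Privacy also needs bounds from below, since an event that becomes too rare under one secret is evidence for the other.

To see the best one could hope for, put
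$$a=\log\tfrac{2}{1+\gamma}<1<b=\log\tfrac{2}{1-\gamma}.$$
The event that $k$ given coins are all 0 has probability $t=2^{-k}$ when the coins are fair. An SV source can move it anywhere in $[t^b,t^a]$. Every other event can be moved at least as far (Corollary 2.3, whose upward half is due to Gavinsky and Pudlák [GP20]), and events such as majority can be moved much further.

We construct a function $\mathsf{Ext}$, of any output length, for which *every* set $T$ of outputs is essentially as hard to move as a conjunction. If $T$ has density $t$ and $\mathbf r$ comes from an SV source, then
$$e^{-O(\gamma)}\,t^{b}\ \le\ \Pr[\mathsf{Ext}(\mathbf r)\in T]\ \le\ e^{O(\gamma)}\,t^{a},$$
up to an additive error as small as we wish. The function runs in polynomial time, and its rate approaches the least Shannon entropy rate that the source can have (Theorem 5.4).

**Our Main Result.** Let $\kappa=b/a-1$, which is about $2.89\gamma$ for small $\gamma$. Any perfectly private scheme, run on the output of $\mathsf{Ext}$, is $(\varepsilon,\delta)$-private with $\delta=O(\gamma e^{-\varepsilon/\kappa})$. For $\gamma=0.01$, each unit of $\varepsilon$ divides this bound by more than $10^{14}$. An analogous statement holds for computationally secure schemes and for arbitrary differentially private mechanisms (Theorem 4.2).

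We prove that no encryption scheme does better, even one designed for SV sources (Theorem 3.3). The transition is abrupt. The one-time pad has $\delta=0$ for messages of up to $\varepsilon/\ln\frac{1+\gamma}{1-\gamma}$ bits. A constant number of bits later, every scheme has $\delta=\Omega(\gamma e^{-\varepsilon/\kappa})$, and longer messages cost only a constant factor more. The same lower bound holds for perfectly binding commitments and for additive noise on many queries. Restricting to efficient distinguishers saves at most a polynomial factor.

We do not determine the constant factor in $\delta$, and for secret sharing we prove only the upper bound.

**Sources That Know the Secret.** The definition in [DLMV12] uses the same distribution of coins on both databases. A subverted generator, or one that shares hardware with the data, need not behave this way. Our upper bound holds even when the source depends on the secret. Against such a source, we show that one counting query already forces $\delta=\Omega(\gamma e^{-\varepsilon/\kappa})$ (Theorem 3.4). Counting is therefore easier than encryption only while the bias is independent of the data. Theorem 5.6 collects these statements.

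**Techniques.** The lower bound needs one source that makes one event likely and another unlikely at the same time. We keep its density between two barriers made from powers of maximal functions, an idea that goes back to the constructions of Garnett and Jones [GJ78] and Coifman and Rochberg [CR80] in harmonic analysis. As in [DOPS04, BD07], we test a random hash of the ciphertext.

For the upper bound, we show that a random set is almost as hard to bias as a conjunction. We derandomize this with the generator of Impagliazzo, Nisan and Wigderson [INW94], and obtain its seed from the condenser of [GLZ24]. Letting the last coins index a function chosen by the earlier ones follows block-source extraction [NZ96]. The proofs of the three lemmas behind the construction are in Appendix A.

## 2 Random Sources and $(\varepsilon,\delta)$-Privacy

**Notation.** Logarithms are to base 2 unless written $\ln$. The *density* of $T\subseteq\{0,1\}^n$ is $|T|/2^n$. We write $\mathbf u\preceq\mathbf r$ if $\mathbf u$ is a prefix of $\mathbf r$, and $\emptyset$ for the empty string. Fix any $\gamma_0<1$ and assume $0<\gamma\le\gamma_0$. All hidden constants depend only on $\gamma_0$, and on the rate parameter $\alpha$ where it appears. In particular, they stay bounded as $\gamma\to0$.

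### 2.1 Random Sources

Let $p=\frac{1+\gamma}2$, $q=\frac{1-\gamma}2$ and $\Lambda=p/q$. We use the exponents
$$a=\log\tfrac1p,\qquad b=\log\tfrac1q,\qquad \eta=1-a,\qquad \xi=b-1,\qquad \kappa=\tfrac ba-1 .$$
Thus $2^\eta=1+\gamma$, $2^{-\xi}=1-\gamma$ and $b-a=\log\Lambda$. Each of $\eta,\xi,\kappa,\ln\Lambda$ is $\Theta(\gamma)$.

**Definition 2.1** ([SV86])**.** *The source $\mathcal{SV}(\gamma)$ consists of the distributions on bit strings in which each bit, conditioned on any values of the earlier bits, is 0 with probability in $[q,p]$.*

Call a pair $(c_0,c_1)$ *legal* if $c_0+c_1=2$ and both lie in $[1-\gamma,1+\gamma]$. A *weight* is a positive function $w$ on strings of length at most $n$ such that $(w(\mathbf u0),w(\mathbf u1))/w(\mathbf u)$ is always legal. For any weight, the probabilities $2^{-n}w(\mathbf r)/w(\emptyset)$ form an SV distribution. All our attacks are built from two moves.

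**Lemma 2.2.** *Let $\varphi_0,\varphi_1\ge0$ have mean $\varphi>0$, and read $0^{-\xi}$ as $\infty$.*

1. *Some legal pair satisfies $c_i\ge(\varphi_i/\varphi)^{\eta}$ for both $i$.*
2. *Some legal pair satisfies $c_i\le(\varphi_i/\varphi)^{-\xi}$ for both $i$.*

*Proof.* By symmetry, let $\varphi_0/\varphi=1+h$ and $\varphi_1/\varphi=1-h$ with $h\in[0,1]$.

For the first part, take $(1+\beta,1-\beta)$ with $\beta=\min(\gamma,\eta h)$. This works because $(1\pm h)^\eta\le1\pm\eta h$ by concavity, and $(1+h)^\eta\le 2^\eta=1+\gamma$.

For the second, take $(1-\beta,1+\beta)$ with $\beta=\min(\gamma,\xi h)$. This works because $(1\pm h)^{-\xi}\ge1\mp\xi h$ by convexity, and $(1+h)^{-\xi}\ge2^{-\xi}=1-\gamma$. □

**Corollary 2.3.** *A set $T$ of density $t$ has probability at least $t^a$ under some SV distribution, and at most $t^b$ under another.*

*Proof.* Assume $t>0$, and start with $w(\emptyset)=1$. At each prefix $\mathbf u$ that extends to a member of $T$, apply the first move to the densities of $T$ below $\mathbf u0$ and $\mathbf u1$. Elsewhere use $(1,1)$. The product telescopes, giving $w(\mathbf r)\ge t^{-\eta}$ for all $\mathbf r\in T$. The second move likewise gives $w(\mathbf r)\le t^{\xi}$. □

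### 2.2 Privacy

A *scheme* $F$ maps a secret $s$ and coins $\mathbf r\in\{0,1\}^n$ to the adversary's view $F(s;\mathbf r)$. Some pairs of secrets are *neighbors*. For databases these are the pairs differing in one row. For encryption, any two messages are neighbors, and $\mathbf r$ includes the coins of key generation.

**Definition 2.4.** *A scheme $F$ is* $(\varepsilon,\delta)$-private *w.r.t. a source $\mathcal R$ if*
$$\Pr_{\mathbf r\leftarrow \mathsf R_1}[F(s_1;\mathbf r)\in E]\ \le\ e^{\varepsilon}\Pr_{\mathbf r\leftarrow \mathsf R_2}[F(s_2;\mathbf r)\in E]+\delta$$
*for all neighbors $s_1,s_2$, all events $E$, and all $\mathsf R_1=\mathsf R_2\in\mathcal R$. It is private w.r.t.* informed $\mathcal R$ *if this holds for all $\mathsf R_1,\mathsf R_2\in\mathcal R$, equal or not.*

**The Tradeoff Curve.** For $P,Q>0$, differentiation gives
$$\max_{t\ge0}\,(Pt^a-Qt^b)=\kappa(1+\kappa)^{-1-1/\kappa}\,P^{1+1/\kappa}\,Q^{-1/\kappa},\qquad\text{attained at}\quad t_*^{\,b-a}=\frac{P}{(1+\kappa)Q}.\tag{2.1}$$
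The function is concave in $t^a$ and vanishes at 0, so it is at least half its maximum on $[t_*/2,t_*]$. These facts hold for any exponents $0<a\le1$ and $b>a$, with $\kappa=b/a-1$. We define
$$\delta_\gamma(\varepsilon)\ \stackrel{\mathsf{def}}=\ \max_{t\ge 0}\,(t^a-e^\varepsilon t^b)\ =\ \kappa(1+\kappa)^{-1-1/\kappa}e^{-\varepsilon/\kappa}\ =\ \Theta\big(\gamma e^{-\varepsilon/\kappa}\big).$$

## 3 Simple Attempts and Two Lower Bounds

**First Attempt.** Use $\ell$ raw SV bits as a one-time pad. Every key has probability in $[q^\ell,p^\ell]$, so the scheme is $(\ell\ln\Lambda,0)$-private. For long messages it fails completely. If the bits are independent with bias $\gamma$, a majority vote distinguishes the encryptions of $0^\ell$ and $1^\ell$ with advantage tending to 1.

**Second Attempt.** Condense the key first. A small entropy gap does not suffice: appending a constant bit to the key raises the gap by only one, and exposes a bit of the message.

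**A Lower Bound for All Schemes.** We consider the opposite extreme from consistent sampling.

**Definition 3.1.** *A scheme is* $\ell$-injective *if there are $2^\ell$ pairwise neighboring secrets on which $s\mapsto F(s;\mathbf r)$ is injective for every $\mathbf r$.*

Perfectly correct encryption and perfectly binding commitment of $\ell$ bits are $\ell$-injective. So is any additive-noise mechanism $f(D)+Z(\mathbf r)$, where $f$ counts each of $\ell$ binary attributes: let one row range over $\{0,1\}^\ell$.

Corollary 2.3 uses a different source for each direction. We now do both jobs with one source. It loses only on paths along which the other set becomes unusually dense.

**Lemma 3.2.** *Let $T_1,T_2\subseteq\{0,1\}^n$ and $t>0$. Let $x_i(\mathbf u)$ be the density of $T_i$ below $\mathbf u$, divided by $t$, and let $X_i(\mathbf u)=\max(1,\max_{\mathbf v\preceq\mathbf u}x_i(\mathbf v))$. There is a weight $w$ with $w(\emptyset)\le X_1(\emptyset)^\eta$ such that*
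$$w(\mathbf r)\ge\Lambda^{-1}t^{-\eta}X_2(\mathbf r)^{-\xi}\ \text{ for }\mathbf r\in T_1,\qquad w(\mathbf r)\le\Lambda\, t^{\xi}X_1(\mathbf r)^{\eta}\ \text{ for }\mathbf r\in T_2 .$$

*Proof.* Define the barriers
$$w^-=\Lambda^{-1}x_1^{\eta}X_2^{-\xi},\qquad w^+=\Lambda X_1^{\eta}x_2^{-\xi}.$$
We maintain $w^-\le w\le w^+$ at every prefix. This suffices, since $x_i(\mathbf r)=1/t$ for $\mathbf r\in T_i$. At the root, set $w=X_1^\eta X_2^{-\xi}$.

Suppose the invariant holds at $\mathbf u$, and let $\mathbf v$ be a child of $\mathbf u$. Densities at most double and the $X_i$ do not decrease, so
$$w^-(\mathbf v)\le(1+\gamma)w^-(\mathbf u),\qquad w^+(\mathbf v)\ge(1-\gamma)w^+(\mathbf u).$$
Since $w^+\ge\Lambda^2w^-$ everywhere, one of the following cases applies.

*Case 1: $w(\mathbf u)\le w^+(\mathbf u)/\Lambda$.* Every legal pair gives $w(\mathbf v)\le(1-\gamma)w^+(\mathbf u)\le w^+(\mathbf v)$. If $x_1(\mathbf u)=0$, the lower barrier is 0 and we use $(1,1)$. Otherwise we apply the first move of Lemma 2.2 to $x_1$, which gives
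$$w(\mathbf v)\ge w^-(\mathbf u)\big(x_1(\mathbf v)/x_1(\mathbf u)\big)^\eta\ge w^-(\mathbf v).$$

*Case 2: $w(\mathbf u)\ge\Lambda w^-(\mathbf u)$.* Every legal pair gives $w(\mathbf v)\ge(1+\gamma)w^-(\mathbf u)\ge w^-(\mathbf v)$. If $x_2(\mathbf u)=0$, the upper barrier is infinite and we use $(1,1)$. Otherwise we apply the second move to $x_2$, which gives
$$w(\mathbf v)\le w^+(\mathbf u)\big(x_2(\mathbf v)/x_2(\mathbf u)\big)^{-\xi}\le w^+(\mathbf v).\qquad\square$$

**Theorem 3.3.** *There is a constant $C$ such that the following holds for every $\varepsilon\ge0$ and every $\ell$-injective scheme $F$ with $n$ coins.*

*(a) If $\ell\ge\varepsilon/\ln\Lambda+C$ and $F$ is $(\varepsilon,\delta)$-private w.r.t. $\mathcal{SV}(\gamma)$, then $\delta=\Omega(\delta_\gamma(\varepsilon))$.*

*(b) Let the views be bit strings of a common length, and assume $(\varepsilon,\delta)$-privacy w.r.t. $\mathcal{SV}(\gamma)$ only for events defined by at most $\ell$ affine equations over $\mathbb F_2$. If $\ell\ge\varepsilon/\ln\Lambda+C\log(n+2)$, then $\delta\ge\delta_\gamma(\varepsilon)/(n+2)^C$.*

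*Proof.* Let $R=4$ in part (a) and $R=2n+4$ in part (b). Let $t=2^{-k}$, for an integer $0\le k\le\ell$ to be chosen later. Independently pick uniform $s_1,s_2$ among the $2^\ell$ secrets, a uniform tape $\mathbf r$, and a random event $E$. In (a), $E$ contains each view independently with probability $t$. In (b), $E$ is the solution set of $k$ uniformly random affine equations, so it contains each view with probability $t$, pairwise independently.

Let $T_i=\{\mathbf r':F(s_i;\mathbf r')\in E\}$, and take $X_i$ and $w$ from Lemma 3.2. Note that $\Pr[\mathbf r\in T_i]=t$. We first show that the two sets rarely interfere: for $\lambda\ge1$,
$$\Pr[X_2(\mathbf r)>\lambda\mid\mathbf r\in T_1]\le R/\lambda.\tag{3.1}$$

Let $z=F(s_1;\mathbf r)$. The condition $\mathbf r\in T_1$ says that $z\in E$. This has probability $t$ for all $(s_1,s_2,\mathbf r)$, so conditioning does not change their joint distribution. Let $\pi_{\mathbf u}$ be the distribution of $F(s_2;\mathbf r')$ for a uniform $\mathbf r'$ extending $\mathbf u$. If $X_2(\mathbf r)>\lambda$, then for some $\mathbf u\preceq\mathbf r$, one of $\pi_{\mathbf u}(z)$ and $\pi_{\mathbf u}(E\setminus\{z\})$ exceeds $\lambda t/2$.

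Consider the first possibility. Call a view $c$ *heavy* if $\pi_{\mathbf u}(c)>\lambda t/2$ for some $\mathbf u\preceq\mathbf r$. For fixed $s_2$ and $c$, the values $\pi_{\mathbf u}(c)$ form a nonnegative martingale along $\mathbf r$. By Doob's maximal inequality, $c$ is heavy with probability at most $2\pi_\emptyset(c)/(\lambda t)$. So the expected number of heavy views is at most $2/(\lambda t)$. Given $s_2$ and $\mathbf r$, injectivity makes $z$ uniform on $2^\ell$ distinct views. Hence $z$ is heavy with probability at most $2/(\lambda t2^\ell)\le2/\lambda$.

Consider the second possibility. In (a), the joint distribution of $(s_1,s_2,\mathbf r,E\setminus\{z\})$ is unaffected by the conditioning. We may therefore drop the conditioning, and then enlarge $E\setminus\{z\}$ to $E$. Since $\mathbb E[\pi_\emptyset(E)]=t$, Doob's inequality gives the bound $2/\lambda$. In (b), pairwise independence shows that $\pi_{\mathbf u}(E\setminus\{z\})$ has conditional mean at most $t$ at each of the $n+1$ prefixes. Markov's inequality gives the bound $2(n+1)/\lambda$. This proves (3.1).

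Thus, given $\mathbf r\in T_1$, the variable $X_2(\mathbf r)$ is stochastically dominated by $R/U$, with $U$ uniform on $(0,1]$. By symmetry, so is $X_1(\mathbf r)$ given $\mathbf r\in T_2$. We have $\mathbb E[U^\xi]=1/b$ and $\mathbb E[U^{-\eta}]=1/a$, so Lemma 3.2 yields
$$\mathbb E[w(\mathbf r)1_{T_1}(\mathbf r)]\ge Pt^a,\qquad \mathbb E[w(\mathbf r)1_{T_2}(\mathbf r)]\le Qt^b,\qquad\text{where } P=\frac{1}{\Lambda bR^{\xi}},\ \ Q=\frac{\Lambda R^\eta}{a}.$$
By Jensen's inequality, $\mathbb E[w(\emptyset)]\le(1+\mathbb E[x_1(\emptyset)])^\eta\le2$.

For each fixed $(s_1,s_2,E)$, privacy under the distribution defined by $w$ says that
$$\mathbb E_{\mathbf r}[w(\mathbf r)1_{T_1}(\mathbf r)]-e^\varepsilon\,\mathbb E_{\mathbf r}[w(\mathbf r)1_{T_2}(\mathbf r)]\le\delta\, w(\emptyset).$$
This is trivially true when $s_1=s_2$. Averaging gives $2\delta\ge Pt^a-e^\varepsilon Qt^b$.

Both $\ln(1/P)$ and $\ln Q$ are positive and $O(\gamma\log R)$. By (2.1), the maximum of the right side is $\delta_\gamma(\varepsilon)R^{-O(1)}$. It is attained at a point $t_*<1$ with
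$$\log(1/t_*)=\varepsilon/\ln\Lambda+O(\log R).$$
Take $k=\lceil\log(1/t_*)\rceil$, which is at most $\ell$ if $C$ is large enough. Then $t\in[t_*/2,t_*]$, so we get at least half the maximum. □

**A Lower Bound for Informed Sources.** When the source may depend on the database, consistent sampling no longer helps.

**Theorem 3.4.** *Let $M$ estimate the number of ones in a database of $k$ bits, with expected error at most $\rho$ under uniform coins. If $M$ is $(\varepsilon,\delta_\gamma(\varepsilon))$-private w.r.t. informed $\mathcal{SV}(\gamma)$, then $\rho\ge ck$, where $c>0$ depends only on $\gamma$ and $\varepsilon$.*

*Proof.* Let $t_*\in(0,1)$ maximize $t^a-e^\varepsilon t^b$. Let $D_i=1^i0^{k-i}$, and let $t_i$ be the probability under uniform coins that $M(D_i)\le k/2$. Applying Corollary 2.3 separately to $D_i$ and $D_{i+1}$ gives
$$t_i^a\le e^\varepsilon t_{i+1}^b+\delta_\gamma(\varepsilon).$$
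If $t_i\ge t_*$, then $e^\varepsilon t_{i+1}^b\ge t_*^a-\delta_\gamma(\varepsilon)=e^\varepsilon t_*^b$, so $t_{i+1}\ge t_*$. Hence either $t_0<t_*$ or $t_k\ge t_*$. The expected error is at least $(1-t_*)k/2$ on $D_0$ in the first case, and at least $t_*k/2$ on $D_k$ in the second. □

Theorems 3.3(a) and 3.4 also cover unbounded tapes, as used in [DLMV12], provided the scheme halts with probability 1 under every SV distribution. One takes as leaves the first prefixes at which the runs under consideration have halted, and the proofs are otherwise unchanged.

## 4 Power-Law Extractors

We now ask for a function that meets the limits of Corollary 2.3 on all sets at once.

**Definition 4.1.** *A function $\mathsf{Ext}:\{0,1\}^n\to\{0,1\}^m$ is a* $(K,\zeta)$-power-law extractor *if, for every $\mathsf R\in\mathcal{SV}(\gamma)$ and every $T\subseteq\{0,1\}^m$ of density $t$,*
$$t^b/K-\zeta\ \le\ \Pr_{\mathbf r\leftarrow\mathsf R}[\mathsf{Ext}(\mathbf r)\in T]\ \le\ Kt^a+\zeta .$$

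It is shown in [DLMV12, Section 3] that no preprocessing of SV coins preserves the privacy of all mechanisms. A power-law extractor preserves it up to a loss that does not depend on the number of coins.

**Theorem 4.2.** *Let $F$ use $m$ coins and be $(\varepsilon_0,\delta_0)$-private w.r.t. uniform coins. Let $\varepsilon\ge0$, and let $\mathsf{Ext}$ be a $(K,\zeta)$-power-law extractor with $K=1+O(\gamma)$ and $\zeta\le e^{-\varepsilon}\delta_\gamma(\varepsilon)$. Then $F(s;\mathsf{Ext}(\mathbf r))$ is $(\varepsilon_0+\varepsilon,\delta)$-private w.r.t. informed $\mathcal{SV}(\gamma)$, where*
$$\delta=O\big(e^{\varepsilon_0}\delta_\gamma(\varepsilon)+\delta_0^{\,a}\big).$$

*Proof.* Fix neighbors $s_1,s_2$ and an event $E$. Let $t_i$ be the probability that $F(s_i)\in E$ under uniform coins. Let $p_i$ be the same probability for the new scheme under any $\mathsf R_i\in\mathcal{SV}(\gamma)$. From $t_1\le e^{\varepsilon_0}t_2+\delta_0$ and $a<1$, we get $t_1^a\le e^{\varepsilon_0}t_2^a+\delta_0^a$. Therefore
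$$p_1-e^{\varepsilon_0+\varepsilon}p_2\ \le\ e^{\varepsilon_0}\big(Kt_2^a-e^\varepsilon t_2^b/K\big)+K\delta_0^a+2e^{\varepsilon_0+\varepsilon}\zeta .$$
By (2.1), the expression in parentheses is at most $K^{1+2/\kappa}\delta_\gamma(\varepsilon)$. Finally, $K^{1+2/\kappa}=O(1)$ because $\kappa=\Theta(\gamma)$. □

The proof treats each event separately, so it also applies when privacy holds only against small circuits. Accuracy carries over too: a failure of probability $\beta$ under uniform coins now has probability at most $K\beta^a+\zeta$. The scheme $F$ may be a composition of many mechanisms, such as finite-precision Laplace or Gaussian mechanisms. If they draw all their coins from one call to $\mathsf{Ext}$, the extra $\varepsilon$ is paid once.

## 5 An Explicit Power-Law Extractor of Optimal Rate

For $f:\{0,1\}^d\to\mathbb R$, let $V^+(f)$ and $V^-(f)$ be the largest and smallest expectations of $f$ under SV distributions. Let $f_0,f_1$ be the restrictions of $f$ to the two values of the first coin. The source can optimize the two halves separately, so
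$$V^\pm(f)=\Phi^\pm\big(V^\pm(f_0),V^\pm(f_1)\big),\qquad \Phi^\pm(x,y)=\frac{x+y}2\pm\frac\gamma2|x-y|.\tag{5.1}$$
Put $\sigma=\sqrt{p^2+q^2}<1$.

**A Random Set.** Consider a random set of density $t$. A subtree of height $\log(1/t)$ contains about one of its members. With the last $\log(1/t)$ coins, the source can steer towards that member or away from it, just as for a conjunction. Each earlier coin chooses between two subtrees, and these look more alike the larger they are. We show that all the earlier coins together contribute only a factor $1+O(\gamma)$.

**Lemma 5.1.** *Let $f:\{0,1\}^d\to\{0,1\}$ have independent values, each equal to 1 with probability $t$, and let $v_d^\pm(t)=\mathbb E[V^\pm(f)]$. There is $K=1+O(\gamma)$, independent of $d$ and $t$, such that*
$$t^b/K\le v_d^-(t)\le v_d^+(t)\le Kt^a\qquad\text{and}\qquad \mathrm{Var}[V^\pm(f)]\le\sigma^{2d}.$$

**From a Random Set to a Short Seed.** In (5.1), the two halves of the tree interact through just one real number each. The generator of [INW94] is suited to computations of this shape.

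**Lemma 5.2.** *For $d\ge\log(2m)$, there is a polynomial-time $G:\{0,1\}^N\times\{0,1\}^d\to\{0,1\}^m$, with $N=m+O(d^2)$, that has the following property. For $T\subseteq\{0,1\}^m$ of density $t$, let $W^\pm(\mathbf z)=V^\pm(\mathbf y\mapsto1_T(G(\mathbf z,\mathbf y)))$. Then, for uniform $\mathbf z$,*
$$\mathbb E\,|W^\pm(\mathbf z)-v_d^\pm(t)|\le2\sigma^d .$$

**Obtaining the Seed.** The error in Lemma 5.2 is exponentially small in $d$, so the seed need only have a small entropy gap. Let $H=pa+qb$ be the Shannon entropy of a coin of bias $\gamma$.

**Lemma 5.3.** *For every $\alpha>0$, $N\ge1$ and $\zeta\in(0,1/2]$, there is a polynomial-time $\mathsf{Cond}:\{0,1\}^{n'}\to\{0,1\}^N$, with $n'\le(1+\alpha)N/H+O(\log(N/\zeta))$, that maps every SV distribution to within statistical distance $\zeta/2$ of a distribution with min-entropy at least $N-g$, where $g=O(\log(N/\zeta))$.*

**The Extractor.** Split the coins into a long first part $\mathbf x$ and the last $d$ coins $\mathbf y$, and output
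$$\mathsf{Ext}(\mathbf x,\mathbf y)=G(\mathsf{Cond}(\mathbf x),\mathbf y).$$

**Theorem 5.4.** *For every $\alpha>0$, $m\ge1$ and $\zeta\in(0,1/2]$, there is a polynomial-time $(1+O(\gamma),\zeta)$-power-law extractor with $m$ output bits and*
$$n\le(1+\alpha)\,m/H+O(\log^2(m/\zeta))$$
*input bits.*

*Proof.* Take $d=\lceil C_1\log(m/\zeta)\rceil$ with $C_1\ge1$. The gap in Lemma 5.3 is then $g=O(\log(m/\zeta)+\log C_1)$, with a hidden constant independent of $C_1$. Choose $C_1$ so large that $2^{g+1}\sigma^d\le\zeta/2$. The bound on $n=n'+d$ follows.

Given $\mathbf x$, the string $\mathbf y$ has an SV distribution. So $\Pr[\mathsf{Ext}(\mathbf x,\mathbf y)\in T]$ lies between $\mathbb E[W^-(\mathsf{Cond}(\mathbf x))]$ and $\mathbb E[W^+(\mathsf{Cond}(\mathbf x))]$. A distribution of min-entropy $N-g$ gives each seed at most $2^g$ times its uniform probability. Lemmas 5.2 and 5.3 therefore give
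$$\mathbb E\,\big|W^\pm(\mathsf{Cond}(\mathbf x))-v_d^\pm(t)\big|\le\zeta/2+2^{g+1}\sigma^d\le\zeta .$$
Now apply Lemma 5.1. □

The rate $H$ cannot be improved. Independent coins of bias $\gamma$ fall into a set of size $2^{(H+o(1))n}$ with probability $1-o(1)$, and at any higher rate the image of this set has density $o(1)$. Also, only an upper bound on the bias need be known. If the true bias is $\gamma'<\gamma$, the same proof gives the same function the exponents of $\gamma'$.

The upper half of Definition 4.1 alone settles the dependence of the entropy gap on the error. For long outputs, the optimal gap is $(1/a-1)\log(1/\delta)\pm O(1)$. More precisely:

**Corollary 5.5.** *Let $g\ge0$ and $m\ge g/\eta+C$, for a suitable constant $C$. Consider functions with $m$ output bits that map every SV distribution to within distance $\delta$ of min-entropy $m-g$. The infimum of the possible $\delta$ is $\Theta(\gamma\,2^{-ga/\eta})$.*

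*Proof.* A distribution is $\delta$-close to min-entropy $m-g$ exactly when every set of density $t$ has probability at most $2^gt+\delta$. Apply (2.1) with the exponents $a$ and 1. For $K=1+O(\gamma)$, the maximum of $Kt^a-2^gt$ is $\Theta(\gamma2^{-ga/\eta})$. Theorem 5.4, with $\zeta$ small enough, gives the upper bound.

For $K=1$, the maximizer satisfies $t_*<1$ and $\log(1/t_*)=g/\eta+O(1)$. Take a power of two $t\in[t_*/2,t_*]$. For any function, the $t2^m$ most frequent outputs have a preimage of density at least $t$. By Corollary 2.3, $\delta\ge t^a-2^gt$, which is at least half the maximum. □

We can now answer the Main Question.

**Theorem 5.6.** *Let $\varepsilon\ge0$ and $\ell\ge\varepsilon/\ln\Lambda+C$, with $C$ as in Theorem 3.3. For each task below, the infimum of the $\delta$ for which it can be done $(\varepsilon,\delta)$-privately is $\Theta(\gamma e^{-\varepsilon/\kappa})$:*

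1. *encrypting $\ell$ bits with perfect correctness, w.r.t. $\mathcal{SV}(\gamma)$, informed or not;*
2. *counting $\ell$ binary attributes with additive noise, w.r.t. $\mathcal{SV}(\gamma)$, informed or not;*
3. *answering one counting query, by any mechanism, with expected error bounded independently of the database size, w.r.t. informed $\mathcal{SV}(\gamma)$.*

*Proof.* The lower bounds are Theorems 3.3(a) and 3.4. For the upper bounds, apply Theorems 4.2 and 5.4 to the following schemes.

For the first task, use the one-time pad, which is $(0,0)$-private with uniform coins. For the other two, add to each count an independent uniform element of $\{0,\dots,L-1\}$. Here $L$ is a power of two with $L\ge\ell/\delta_0$, and $\delta_0=\delta_\gamma(\varepsilon)^{1/a}$. This is $(0,\delta_0)$-private with uniform coins. After composition with $\mathsf{Ext}$, the noise is still additive and each error is below $L$. □

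## A Proofs

### A.1 Proof of Lemma 5.1

We begin with a variance bound for arbitrary values at the leaves.

**Lemma A.1.** *If $f:\{0,1\}^j\to[0,\infty)$ has bounded independent values, then*
$$\mathrm{Var}[V^\pm(f)]\le\sigma^{2j}\,\mathbb E\big[\max_{\mathbf y}f(\mathbf y)^2\big].$$

*Proof.* Let $f'$ be an independent copy of $f$. Let $Z=V^\pm(f)$, and let $Z_{\mathbf y}$ be its value after $f(\mathbf y)$ is replaced by $f'(\mathbf y)$. The Efron-Stein inequality [BLM13, Theorem 3.1] states that
$$\mathrm{Var}[Z]\le\sum_{\mathbf y}\mathbb E[(Z-Z_{\mathbf y})_+^2]=\sum_{\mathbf y}\mathbb E[(Z_{\mathbf y}-Z)_+^2].$$
Let $\mu$ be an SV distribution attaining $Z$. It remains available after the replacement. So for $V^+$ we have $Z-Z_{\mathbf y}\le\mu(\mathbf y)f(\mathbf y)$, and for $V^-$ we have $Z_{\mathbf y}-Z\le\mu(\mathbf y)f'(\mathbf y)$. By induction on $j$, every SV distribution satisfies $\sum_{\mathbf y}\mu(\mathbf y)^2\le(p^2+q^2)^j$. The claim follows. □

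This gives the variance bound in Lemma 5.1. Next, let $C_0=\sum_{i\ge0}(i+3)\sigma_0^i$, where $\sigma_0$ is the value of $\sigma$ at $\gamma_0$.

**Lemma A.2.** *If $f:\{0,1\}^j\to\mathbb N$ has i.i.d. binomial values of mean $s\le1$, then $|\mathbb E[V^\pm(f)]-s|\le C_0\gamma$.*

*Proof.* Each value $B$ satisfies $\mathbb E[2^B]\le e$. So the maximum $M$ of $2^i$ values satisfies $\Pr[M\ge i+h]\le e2^{-h}$, and
$$\mathbb E[(M-i)_+^2]\le e\sum_{h\ge1}(2h-1)2^{-h}=3e<9 .$$
Hence $\mathbb E[M^2]\le(i+3)^2$. By Lemma A.1, the value $V^\pm$ of a tree of depth $i$ has standard deviation at most $(i+3)\sigma^i$. The two arguments in (5.1) are i.i.d., so passing from depth $i$ to depth $i+1$ changes the mean by at most $\gamma(i+3)\sigma^i$. The mean at depth 0 is $s$, and we sum over $i$. □

*Proof of Lemma 5.1.* Assume $t>0$. By (5.1), $v_d^+$ is nondecreasing in $d$ and $v_d^-$ is nonincreasing. We may therefore take $d$ as large as we like.

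Let $k=\lfloor\log(1/t)\rfloor$ and $s=2^kt\in(1/2,1]$. For a prefix $\mathbf u$ of length $d-k$, let $B(\mathbf u)$ be the number of ones of $f$ below $\mathbf u$. These are i.i.d. binomials of mean $s$. Under any SV distribution, the probability of reaching a one from $\mathbf u$ lies in $[q^kB(\mathbf u),p^kB(\mathbf u)]$. Lemma A.2 gives
$$v_d^+(t)\le p^ks(1+2C_0\gamma)=t^as^{\eta}(1+2C_0\gamma)\le(1+2C_0\gamma)\,t^a .$$
If $\gamma\le1/(4C_0)$, it also gives
$$v_d^-(t)\ge q^ks(1-2C_0\gamma)=t^bs^{-\xi}(1-2C_0\gamma)\ge t^b/(1+4C_0\gamma).$$

If $\gamma>1/(4C_0)$, every constant is $1+O(\gamma)$, so it suffices to show $v_d^-(t)=\Omega(t^b)$. Choose a constant $k_0$ with $(1+2C_0)\exp(-a2^{k_0-1})\le1/2$. Call a prefix of length $d-k-k_0$ *empty* if $f$ has no ones below it. Prefixes are empty independently, with a common probability of at most $\exp(-2^{k_0-1})$.

By the upper bound just proved, the largest SV probability of an empty prefix has expectation at most $1/2$. From a nonempty prefix, every SV distribution reaches a one with probability at least $q^{k+k_0}$. Hence $v_d^-(t)\ge q^{k+k_0}/2\ge q^{k_0}t^b/2$. □

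### A.2 Proof of Lemma 5.2

For every $N$ and $\lambda>0$, Alon et al. [AGHP92] construct a map $S$ from $O(\log(N/\lambda))$ bits to $N$ bits such that every nontrivial character of $\{0,1\}^N$ has mean at most $\lambda$ in absolute value on its output. It is computable in time polynomial in $N$ and $\log(1/\lambda)$. Let $\mathbf z,\mathbf e$ be uniform, and let $I,I'\subseteq\{0,1\}^N$ have densities $\nu,\nu'$. Parseval's identity and the Cauchy-Schwarz inequality give
$$\big|\Pr[\mathbf z\in I,\ \mathbf z\oplus S(\mathbf e)\in I']-\nu\nu'\big|\le\lambda\sqrt{\nu\nu'}.\tag{A.1}$$

Put $J=2^{2d+1}$ and $\lambda=1/J^2$. Let $G_0(\mathbf z,\emptyset)=\mathbf z$, with seed length $N_0=m$. Let $S_j$ be the map above with output length $N_j$, and define
$$G_{j+1}((\mathbf z,\mathbf e),0\mathbf y)=G_j(\mathbf z,\mathbf y),\qquad G_{j+1}((\mathbf z,\mathbf e),1\mathbf y)=G_j(\mathbf z\oplus S_j(\mathbf e),\mathbf y).$$
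Take $G=G_d$. By induction, each level adds $O(d)$ bits to the seed. Evaluating $G$ takes at most one call to each $S_j$.

Fix $T$ and a sign, and drop the sign from the notation. Let $W_j(\mathbf z)=V(\mathbf y\mapsto1_T(G_j(\mathbf z,\mathbf y)))$. Let $V_j$ be the value of a depth-$j$ tree with independent Bernoulli($t$) leaves. Let $\omega_j$ be the least value of $\mathbb E|W_j-V_j|$ over all couplings, with a uniform seed. Then $\omega_0=0$.

By (5.1), $W_{j+1}$ is $\Phi$ applied to the pair $(W_j(\mathbf z),W_j(\mathbf z\oplus S_j(\mathbf e)))$. Divide $[0,1]$ into $J$ intervals of length $1/J$, and record the intervals in which the two entries fall. Summing (A.1) over pairs of intervals shows that this record is within statistical distance $\lambda J=1/J$ of the record for two independent copies of $W_j$. So the pair can be coupled with an independent pair in such a way that, except with probability $1/J$, each entry moves by at most $1/J$.

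The function $\Phi$ maps $[0,1]^2$ to $[0,1]$ and is 1-Lipschitz in the maximum norm. Making the entries independent therefore costs at most $2/J$ in expectation. Replacing them by independent copies of $V_j$ costs at most $2\omega_j$ more. Thus $\omega_{j+1}\le2\omega_j+2/J$, and
$$\omega_d\le2^{d+1}/J=2^{-d}\le\sigma^d .$$
By Lemma 5.1, $\mathbb E|V_d-v_d(t)|\le\sigma^d$. Adding the two bounds proves the lemma. □

### A.3 Proof of Lemma 5.3

We use the following result.

**Theorem A.3** ([GLZ24, Theorem 1])**.** *For every $\beta>0$ there is a constant $C$ such that the following holds for all $M,B,\rho,\zeta'$. Consider sources of $M$ blocks of $B$ bits, in which each block has min-entropy at least $\rho B$ given any values of the earlier blocks. There is an explicit function that maps every such source to within distance $\zeta'$ of a distribution on $k+g$ bits with min-entropy at least $k$, where*
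$$k\ge(1-\beta)\rho BM,\qquad g\le C\rho^{-C}\big((1-\rho)B+\log(1/\zeta')\big).$$

Choose $\beta\in(0,1)$ with $(1-\beta)^2\ge1/(1+\alpha)$, and let $\rho=(1-\beta)H$. Cut the input into $M=\lceil N/((1-\beta)\rho B)\rceil$ blocks of length $B$, so that $n'\le(1+\alpha)N/H+B$.

Given the earlier blocks, a block has an SV distribution $\mu$. For $\mathbf x\leftarrow\mu$, the quantity $\log(1/\mu(\mathbf x))$ is a sum of $B$ terms in $[0,b]$, each with conditional mean at least $H$. By the Azuma-Hoeffding inequality, the strings with $\mu(\mathbf x)>2^{-\rho B}$ have total mass at most $\nu=\exp(-2\beta^2H^2B/b^2)$. Moving their excess mass to other strings gives a distribution of min-entropy at least $\rho B$, within distance $\nu$ of $\mu$.

Doing this for every block and every history changes the whole source by at most $M\nu$. Since $M=O(N)$, this is at most $\zeta/4$ for some $B=O(\log(N/\zeta))$.

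Now apply Theorem A.3 with $\zeta'=\zeta/4$. It gives $k\ge N$ and $g=O(\log(N/\zeta))$. Keep the first $N$ output bits. Each discarded bit lowers the min-entropy by at most one, so at least $N-g$ bits of min-entropy remain. □
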